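# CUR Middle Matrices from Fewer Entries than Unknowns

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given $k$ columns $C$ and $k$ rows $R$ of a matrix $A$, the best middle matrix solves the double-sided least squares problem $\min_Z\|A-CZR\|_F$. This problem has $k^2$ unknowns, and existing sampling guarantees need at least that many entries of $A$. We ask what fewer entries can achieve when $C$ and $R$ are chosen by volume sampling. Relative to the truncated SVD, the known squared error factors are $(k+1)^2$ with no additional entries and $2(k+1)$ with all of them. We determine the trade-off in between. With $t$ additional entries, the optimal factor is $\Theta(k+k^2/\sqrt t)$ for general matrices and $\Theta(k+k^2\log^2t/t)$ for matrices of numerical rank $k$. In the latter case, $\Theta(k\log^2k)$ scattered entries are necessary and sufficient for the factor $O(k)$, whereas a sampled submatrix needs $\Omega(k^2)$. The algorithm corrects only a few entries of the intersection of $C$ and $R$.**

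***Index Terms*—CUR Decomposition, Cross Approximation, Volume Sampling, Sublinear Algorithm, Query Complexity.**

## I. Introduction

A CUR decomposition approximates a large matrix $A$ by a product $CZR$, where $C$ and $R$ consist of actual columns and rows of $A$. With $k$ columns and $k$ rows, there are two standard choices of the middle matrix $Z$. The inverse $W^{-1}$ of the $k\times k$ intersection needs no further access to $A$. The optimal choice $C^+AR^+$ needs all of $A$. When the intersection is sampled with probability proportional to its squared determinant, their expected squared errors are at most $(k+1)^2$ and $2(k+1)$ times that of the truncated SVD, respectively [6], [17].

Luan and Zhao [12] proposed to approach the optimal choice by fitting $Z$ to a sample of scattered entries. Their guarantee, like any guarantee for arbitrary $C$ and $R$, needs at least as many samples as $Z$ has entries. Their experiments show an error spike near that threshold and continue into the underdetermined regime, which their theory does not cover. This suggests the question studied here: *how much can the middle matrix be improved with fewer new entries than it has unknowns?*

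We write $Z=W^{-1}(W+\Delta)W^{-1}$ and fit a sparse correction $\Delta$. The support of $\Delta$ does not depend on the data. We list the selected rows and columns in random order and allow $\Delta_{ab}\ne0$ only in a leading square, or only in a hyperbolic cross $ab\le s$.

The outcome depends on the quantity
$$\xi=\Big(\sum_{i>k}\sigma_i^2\Big)\Big(\sum_{i\le k}\sigma_i^{-2}\Big),\tag{1}$$
where the $\sigma_i$ are the singular values of $A$. We say that $A$ has *numerical rank $k$* if $\xi\le c_0/\log^4(2k)$, for a small absolute constant $c_0$. The table gives the best squared error factor attainable with constant probability from $t\ge2$ entries outside $C$ and $R$.

| Setting | Factor | Entries for factor $O(k)$ |
|---|---|---|
| Every matrix | $\Theta(k+k^2/\sqrt t)$ | $\Theta(k^2)$ |
| Numerical rank $k$ | $\Theta(k+k^2\log^2t/t)$ | $\Theta(k\log^2k)$ |
| Numerical rank $k$, entries form a submatrix | $\Omega(k+k^2/\sqrt t)$ | $\Omega(k^2)$ |

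No incoherence is assumed. The lower bounds in the first two rows allow adaptive queries and arbitrary output matrices. The first already holds for $\xi\le10$, so our definition of numerical rank cannot be relaxed by more than a polylogarithmic factor.

As in [12], we treat the middle matrix as a separate stage. The cost of selecting and reading $C$ and $R$ is not counted.

## II. Related Work

Cross approximation $CW^{-1}R$ goes back to the theory of pseudoskeletons [11]; see [10] for a recent survey. Zamarashkin and Osinsky [17] prove the factor $(k+1)^2$. The factor $2(k+1)$ follows from the volume sampling theorem of Deshpande, Rademacher, Vempala, and Wang [6]. Cortinovis and Kressner obtain both bounds deterministically [3] and by adaptive randomized pivoting [4]. One can also lower the error by reading additional whole rows or columns [1], [14]. We keep $C$ and $R$ fixed.

For fixed $C$ and $R$, Wang, Zhang, and Zhang [15] fit $Z$ on a sampled submatrix, and Niu et al. [13] study the bias of this estimator. Luan and Zhao [12] use $O(k^4/\epsilon^2)$ scattered entries. Applying the active regression theorem of Chen and Price [2] to their formulation reduces this to $O(k^2/\epsilon)$. Regression with minimal oversampling [5], [7] still needs one sample per unknown. To our knowledge, $O(k^2)$ was therefore the best bound for reaching the factor $O(k)$, and no improvement in order over $(k+1)^2$ was known from $o(k^2)$ additional entries.

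Our proofs borrow several ideas. Lemma 1(a) is implicit in the step-by-step analysis of [4, Thm. 2.4], and Lemma 1(b) is a classical Cramer's rule argument [5], [9]. Hyperbolic crosses are the standard approximation spaces for functions of mixed smoothness [8]. The new point is that the error of cross approximation has this structure, in a basis computable from $C$ and $R$.

## III. Notations

For index tuples $I$ and $J$, we write $M_I$, $M^J$, and $M_I^J$ for the corresponding rows, columns, and submatrix of $M$. The identity is $\mathrm{Id}$, and $e_j$ is the $j$-th elementary symmetric polynomial. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Let $A\in\mathbb R^{m\times n}$ have rank at least $k$ and truncated SVD $A_k=U\Sigma V^T$. Put $\tau=\|A-A_k\|_F^2$, so that $\xi=\tau\operatorname{tr}\Sigma^{-2}$.

A *volume-sampled cross* is a pair of ordered $k$-tuples $(I,J)$ drawn with probability proportional to $\det(A_I^J)^2$. In particular, both tuples are in uniformly random order. Set $C=A^J$, $R=A_I$, $W=A_I^J$, and
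$$\alpha=CW^{-1},\qquad \beta=(W^{-1}R)^T,\qquad S=A-CW^{-1}R .$$
Let $P_C$ and $P_R$ be the orthogonal projectors onto the column space of $C$ and the row space of $R$, and let
$$\mathrm{OPT}=\min_Z\|A-CZR\|_F^2=\|A-P_CAP_R\|_F^2=\|S-P_CSP_R\|_F^2 .$$

By the Cauchy–Binet formula, $J$ has probability proportional to $\det(C^TC)$. For this distribution, $\mathbb E\|A-P_CA\|_F^2\le(k+1)\tau$ by [6]. The same holds for the rows, so
$$\mathbb E\,\mathrm{OPT}\le2(k+1)\tau.\tag{2}$$

## IV. Theoretical Results

In this section we describe the algorithm, prove its guarantees, and discuss its running time.

### A. Sparse Correction of the Intersection

For $Z=W^{-1}(W+\Delta)W^{-1}$ we have $A-CZR=S-\alpha\Delta\beta^T$. Given $C$ and $R$, one entry of $S$ costs one entry of $A$. For a pattern $\Gamma\subseteq[k]^2$, let
$$\mathcal L_\Gamma=\{\alpha\Delta\beta^T:\ \Delta\text{ is supported on }\Gamma\}.$$
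We use two patterns: the square $[p]^2$, and the hyperbolic cross
$$\Gamma_s=\{(a,b)\in[k]^2: ab\le s\},\qquad|\Gamma_s|\le s(1+\log s).$$

**Algorithm 1: Middle matrix by sparse correction**

**Input:** $I,J,C,R$, entry access to $A$, a pattern $\Gamma$, and $0<\epsilon<1$.

1. Compute $\alpha$ and $\beta$.
2. Apply the procedure of Theorem 1 below, with accuracy $\epsilon/100$, to the design matrix with columns $\alpha^a\otimes\beta^b$, $(a,b)\in\Gamma$. Obtain $O(|\Gamma|/\epsilon)$ positions $(i,j)$ with weights $w_{ij}$.
3. Read $A$ at these positions.
4. Minimize $\sum w_{ij}(S_{ij}-\alpha_i\Delta\beta_j^T)^2$ over all $\Delta$ supported on $\Gamma$.
5. **Return** $Z=W^{-1}(W+\Delta)W^{-1}$.

### B. Guarantee for Algorithm 1

We first state the supporting regression theorem.

**Theorem 1** ([2, Thm. 1.1]). *Given $X\in\mathbb R^{N\times d}$ and $0<\epsilon<1$, a polynomial-time randomized procedure that sees only $X$ selects and weights $O(d/\epsilon)$ rows with the following property. For every $y$, the weighted least squares solution $\tilde z$ and the exact solution $z^*$ satisfy*
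$$\mathbb E\|X(\tilde z-z^*)\|^2\le\epsilon\|Xz^*-y\|^2 .$$

Consequently, for each fixed cross, Algorithm 1 satisfies
$$\|A-CZR\|_F^2\le(1+\epsilon)\operatorname{dist}(S,\mathcal L_\Gamma)^2\tag{3}$$
both in expectation and with probability at least $0.99$. Distances are in the Frobenius norm. To bound this distance, we show that a few randomly chosen basis vectors carry most of an interpolation error.

**Lemma 1.** *Let $Q\in\mathbb R^{m\times k}$ have orthonormal columns, and draw an ordered $k$-tuple $I$ with probability proportional to $\det(Q_I)^2$. For $0\le p\le k$, let $\Pi_p$ be the orthogonal projector onto the span of the first $p$ columns of $Q_I^{-1}$. Fix $y$ with $Q^Ty=0$ and put $f=Q_I^{-1}y_I$. Then*

*(a) $\mathbb E\|(\mathrm{Id}-\Pi_p)f\|^2\le\frac{k-p}{p+1}\|y\|^2$;*

*(b) $\mathbb E\,ff^T\preceq\|y\|^2\,\mathrm{Id}$;*

*(c) $\mathbb E\,\Pi_p=\frac pk\,\mathrm{Id}$.*

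*Proof.* Let $K$ be the set of the last $r=k-p$ indices of $I$. By Cauchy–Binet, it has probability $\det(Q_KQ_K^T)/\binom kr$. The range of $\Pi_p$ is the kernel of $Q_K$.

(a) The vector $(\mathrm{Id}-\Pi_p)f$ is the minimum-norm solution of $Q_Kx=y_K$. Its squared norm is $y_K^T(Q_KQ_K^T)^{-1}y_K$. Multiplying this by $\det(Q_KQ_K^T)$ gives
$$\det(Q_KQ_K^T+y_Ky_K^T)-\det(Q_KQ_K^T),$$
which is nonnegative also for sets $K$ of probability zero. Its sum over all $r$-sets is
$$e_r(1,\dots,1,\|y\|^2)-\tbinom kr=\tbinom k{r-1}\|y\|^2 ,$$
where there are $k$ ones. Dividing by $\binom kr$ proves (a).

(b) Let $z$ be a unit vector. After rotating the columns of $Q$, we may assume that $z$ is the first coordinate vector. By Cramer's rule, $z^Tf=\det\tilde Q_I/\det Q_I$, where $\tilde Q$ is $Q$ with its first column replaced by $y$. Hence $\mathbb E(z^Tf)^2\le\det(\tilde Q^T\tilde Q)=\|y\|^2$.

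(c) For a unit vector $z$,
$$\det(Q_KQ_K^T)\,z^T\Pi_pz=\det\big(Q_K(\mathrm{Id}-zz^T)Q_K^T\big).$$
The right side vanishes on sets of probability zero and sums to $\binom{k-1}r$. Finally, $\binom{k-1}r/\binom kr=p/k$. □

**Theorem 2.** *Let $A$ have rank at least $k$, let $(I,J)$ be a volume-sampled cross, and let $0\le p\le k$. With $\Gamma=[p]^2$, Algorithm 1 reads $O(p^2/\epsilon)$ entries, and*
$$\mathbb E\|A-CZR\|_F^2\le(1+\epsilon)\Big(1+\frac{2(k-p)}{p+1}\Big)\,\mathbb E\,\mathrm{OPT}.$$
*In particular, $t$ entries give expected squared error $O(k+k^2/\sqrt{t+1})\,\tau$.*

*Proof.* Let $P$ and $P'$ project orthogonally onto the spans of the first $p$ columns of $\alpha$ and $\beta$. Then $PSP'\in\mathcal L_\Gamma$, and
$$S-PSP'=(S-P_CSP_R)+(P_C-P)SP_R+PS(P_R-P')$$
is an orthogonal decomposition. Therefore
$$\operatorname{dist}(S,\mathcal L_\Gamma)^2\le\mathrm{OPT}+\|(P_C-P)S\|_F^2+\|S(P_R-P')\|_F^2.\tag{4}$$

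Condition on $J$. Let $Q$ be an orthonormal basis for the columns of $C$, and put $B=A-P_CA$. The tuple $I$ has the distribution of Lemma 1, and $\alpha=QQ_I^{-1}$. Interpolation reproduces $P_CA$, so $S=B-\alpha B_I$. Hence
$$(P_C-P)S=-Q(\mathrm{Id}-\Pi_p)Q_I^{-1}B_I .$$
Apply Lemma 1(a) to each column of $B$ and use $\|B\|_F^2\le\mathrm{OPT}$. The second term on the right of (4) then has expectation at most $\frac{k-p}{p+1}\mathbb E\,\mathrm{OPT}$. The third term is symmetric. Now use (3), and for the last claim use (2). □

### C. Relative Error Bound for Matrices of Numerical Rank $k$

Theorem 2 applies Lemma 1 to one side at a time. For matrices of numerical rank $k$, the gains from the two sides multiply.

**Theorem 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose $\xi\le c_0/\log^4(2k)$, let $(I,J)$ be a volume-sampled cross, and let $s\ge1$. With $\Gamma=\Gamma_s$, Algorithm 1 reads $O(s\log(2s)/\epsilon)$ entries, and with probability at least $0.9$,*
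$$\|A-CZR\|_F^2\le(1+\epsilon)\,\mathrm{OPT}+c_1\Big(k\xi+\frac{k^2\log(2s)}s\Big)\tau.\tag{5}$$

*Proof.* **Step 1: decoupling rows and columns.** Consider the arrays
$$\psi=\big(\det A_I^J\big)\big/\sqrt{e_k(\sigma_1^2,\sigma_2^2,\dots)},\qquad \phi=\big(\det U_I\det V_J\big),$$
indexed by pairs of $k$-sets. By Cauchy–Binet they are unit vectors, and
$$\langle\psi,\phi\rangle^{-2}=\frac{e_k(\sigma_1^2,\sigma_2^2,\dots)}{\sigma_1^2\cdots\sigma_k^2}=\sum_{j}e_j(\sigma_1^{-2},\dots,\sigma_k^{-2})\,e_j(\sigma_{k+1}^2,\dots)\le\sum_j\frac{\xi^j}{(j!)^2}\le e^\xi .$$
The total variation distance between the distributions $\psi^2$ and $\phi^2$ is at most
$$\tfrac12\|\psi-\phi\|\,\|\psi+\phi\|=\sqrt{1-\langle\psi,\phi\rangle^2}\le\sqrt\xi .$$
At a cost of $\sqrt\xi\le0.01$ in probability, we may thus assume that $I$ and $J$ are independent and drawn as in Lemma 1 from $U$ and $V$.

**Step 2: moment estimates.** Put $E=A-A_k$, so that $U^TE=0$ and $EV=0$. Define
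$$F=E^JV_J^{-T},\qquad G=U_I^{-1}E_I,\qquad H=U_I^{-1}E_I^JV_J^{-T}=G^JV_J^{-T}.$$
Lemma 1(b) gives
$$\mathbb E\|F\|_F^2,\ \mathbb E\|G\|_F^2\le k\tau,\qquad \mathbb E\|F\Sigma^{-1}\|_F^2,\ \mathbb E\|\Sigma^{-1}G\|_F^2\le\xi.\tag{6}$$

Let $Q$ and $Q'$ be the orthogonal factors in the QR factorizations of $U_I^{-1}$ and $V_J^{-1}$. Let $\Pi_p$ and $\Pi'_q$ project onto their first $p$ and $q$ columns. Put $\hat H=Q^THQ'$ and $D=\operatorname{diag}(\sqrt1,\dots,\sqrt k)$.

The rows of $(\mathrm{Id}-\Pi_p)G$ depend only on $I$ and are orthogonal to $V$. Applying Lemma 1(a) first to $J$ and then to $I$ gives, for all integers $p,q\ge0$,
$$\mathbb E\sum_{a>p,\ b>q}\hat H_{ab}^2\le\frac{k^2\tau}{(p+1)(q+1)}.\tag{7}$$
Let $h=\sum_{a\le k}1/a$. Summing (7) over $0\le p,q<k$ counts the entry $(a,b)$ exactly $ab$ times, so
$$\mathbb E\|D\hat HD\|_F^2\le k^2h^2\tau.\tag{8}$$

If $ab>s$, then $l=\min(\lfloor\log_2a\rfloor,\lfloor\log_2s\rfloor)$ satisfies $a\ge2^l$ and $b>s/2^{l+1}$. Thus the complement of $\Gamma_s$ is covered by $\lfloor\log_2s\rfloor+1$ of the quadrants in (7), each with $(p+1)(q+1)\ge s/2$. Hence
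$$\mathbb E\sum_{ab>s}\hat H_{ab}^2\lesssim\frac{k^2\log(2s)}s\,\tau.\tag{9}$$

Next define
$$N=Q^TH\Sigma^{-1}Q,\quad N'=Q'^TH^T\Sigma^{-1}Q',\quad\nu=\|DND^{-1}\|_F,\quad\nu'=\|DN'D^{-1}\|_F .$$
The matrix $N$ need not be small, but its conjugate by $D$ is. Indeed,
$$DND^{-1}=(DQ^TG)^J\,V_J^{-T}\,(\Sigma^{-1}QD^{-1}),$$
so Lemma 1(b) gives
$$\mathbb E[\nu^2\mid I]\le\|DQ^TG\|_F^2\;\|\Sigma^{-1}QD^{-1}\|_F^2.\tag{10}$$
The first factor equals $\sum_{p<k}\|(\mathrm{Id}-\Pi_p)G\|_F^2$. By Lemma 1(a), its mean is at most $kh\tau$. The second equals $\sum_a a^{-1}\operatorname{tr}\big(\Sigma^{-2}(\Pi_a-\Pi_{a-1})\big)$. By Lemma 1(c), its mean is $(h/k)\operatorname{tr}\Sigma^{-2}$.

Apply Markov's inequality to each of these two factors, conditionally to $\nu^2$, and likewise for $\nu'$. Apply it also to (6), (8), and (9). With probability at least $0.99$, the quantities in (6), (8), and (9) obey their bounds up to an absolute constant, and
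$$\nu^2+\nu'^2\lesssim h^2\xi.\tag{11}$$
We work on this event. For small $c_0$ we have $\nu,\nu'\le1/4$.

**Step 3: passing to the basis used by the algorithm.** Put $X=U+F\Sigma^{-1}$ and $Y=V+G^T\Sigma^{-1}$. Then
$$C=X\Sigma V_J^T,\qquad R=U_I\Sigma Y^T,\qquad W=U_I(\Sigma+H)V_J^T .$$
Since $\nu<1$, the matrix $\mathrm{Id}+N$ is invertible, and so is $W$. With $M=\Sigma(\Sigma+H)^{-1}=Q(\mathrm{Id}+N)^{-1}Q^T$, we get
$$\alpha=XMU_I^{-1},\qquad CW^{-1}R=X\Sigma Y^T-XMHY^T.\tag{12}$$

Let $\operatorname{low}(\cdot)$ denote the strictly lower triangular part. The map $\Lambda\mapsto-\operatorname{low}(N+N\Lambda)$ is a $\nu$-contraction in the norm $\|D\Lambda D^{-1}\|_F$. Its fixed point $\Lambda$ is strictly lower triangular. Since the diagonal of $D$ increases,
$$\|\Lambda\|_F\le\|D\Lambda D^{-1}\|_F\le\frac\nu{1-\nu}\le\frac13 .$$
The fixed point equation says that $(\mathrm{Id}+N)(\mathrm{Id}+\Lambda)$ is upper triangular. So is $Q^TU_I^{-1}$. Define $\Lambda'$ from $N'$ in the same way. By (12) and its counterpart for $\beta$, we have $\alpha=\tilde\alpha T$ and $\beta=\tilde\beta T'$, where $T,T'$ are invertible upper triangular and
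$$\tilde\alpha=XQ(\mathrm{Id}+\Lambda),\qquad\tilde\beta=YQ'(\mathrm{Id}+\Lambda').$$
Both $\tilde\alpha$ and $\tilde\beta$ have spectral norm $O(1)$.

The pattern $\Gamma_s$ is closed under decreasing either index. Therefore $\Delta\mapsto T\Delta T'^T$ is a bijection of the matrices supported on $\Gamma_s$, and
$$\mathcal L_{\Gamma_s}=\{\tilde\alpha\Delta\tilde\beta^T:\ \Delta\text{ is supported on }\Gamma_s\}.\tag{13}$$

**Step 4: approximating the main error term.** We have $XMHY^T=\tilde\alpha\tilde H\tilde\beta^T$, where
$$\tilde H=(\mathrm{Id}+\Lambda)^{-1}(\mathrm{Id}+N)^{-1}\hat H(\mathrm{Id}+\Lambda')^{-T}.$$
Multiplying by $D$ on both sides gives
$$D\tilde HD=(\mathrm{Id}+D\Lambda D^{-1})^{-1}(\mathrm{Id}+DND^{-1})^{-1}(D\hat HD)(\mathrm{Id}+D\Lambda'D^{-1})^{-T}.$$
By (8), (11), and the assumption on $\xi$,
$$\|D(\tilde H-\hat H)D\|_F^2\lesssim(\nu^2+\nu'^2)\|D\hat HD\|_F^2\lesssim\xi h^4k^2\tau\lesssim k^2\tau .$$
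Hence $\sum_{ab>s}(\tilde H-\hat H)_{ab}^2\lesssim k^2\tau/s$. In (13), take $\Delta$ to be the restriction of $\tilde H$ to $\Gamma_s$. Together with (9), this gives
$$\operatorname{dist}(XMHY^T,\mathcal L_{\Gamma_s})^2\lesssim\frac{k^2\log(2s)}s\,\tau.\tag{14}$$

**Step 5: the remaining terms.** By (12),
$$P_CSP_R-XMHY^T=P_C(A-X\Sigma Y^T)P_R=P_C\big(E-FV^T-UG-F\Sigma^{-1}G\big)P_R.\tag{15}$$
Since $U^TF=0$, a unit vector $Xz$ has $\|z\|\le1$, and its component orthogonal to $U$ is $F\Sigma^{-1}z$. Thus $\|P_C(\mathrm{Id}-UU^T)\|_2\lesssim\sqrt\xi$. Similarly, $\|(\mathrm{Id}-VV^T)P_R\|_2\lesssim\sqrt\xi$.

The columns of $E$ and $F$ are orthogonal to $U$, and the rows of $G$ are orthogonal to $V$. By the bounds from (6), the matrix (15) therefore has squared norm $O(k\xi\tau)$. Finally,
$$\operatorname{dist}(S,\mathcal L_{\Gamma_s})^2=\mathrm{OPT}+\operatorname{dist}(P_CSP_R,\mathcal L_{\Gamma_s})^2 .$$
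Combining this with (14) and (3) proves (5). The total failure probability is at most $0.03$. □

**Corollary 3.1.** *Under the assumptions of Theorem 3, for every $t\ge0$, at most $t$ entries suffice to obtain, with probability at least $0.8$,*
$$\|A-CZR\|_F^2\lesssim\Big(k+\frac{k^2\log^2(t+2)}{t+2}\Big)\tau .$$
*In particular, $O(k\log^2(2k))$ entries give the factor $O(k)$.*

*Proof.* Take $\epsilon=1/2$ and $s=\lfloor ct/\log(t+2)\rfloor$ for a small constant $c$. Bound $\mathrm{OPT}$ by (2) and Markov's inequality. If $s=0$, then $t=O(1)$, and we use Theorem 2 with $p=0$. □

**Remark 1.** If also $\xi\le c\epsilon$ for a small constant $c$, then (5) gives squared error at most $(1+\epsilon)\mathrm{OPT}+\epsilon k\tau$ from $O(k\epsilon^{-2}\log^2(2k/\epsilon))$ entries.

**Remark 2.** Steps 2–5 prove Theorem 3 directly for the independent distribution of Step 1. That distribution is produced by adaptive randomized pivoting [4], applied separately to $U$ and $V$.

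### D. Algorithm Complexity

The design matrix in Algorithm 1 has $mn$ rows, but it need not be formed. Compute QR factorizations $\alpha=QT$ and $\beta=Q'T'$ in time $O((m+n)k^2)$. Both of our patterns are closed under decreasing an index. Hence the vectors $Q^a\otimes Q'^b$, $(a,b)\in\Gamma$, form an orthonormal basis of the design, and its leverage score distribution is
$$p_{ij}=\frac1{|\Gamma|}\sum_{(a,b)\in\Gamma}Q_{ia}^2\,Q_{jb}'^{\,2}.$$
To sample from it, choose $(a,b)$ uniformly, and then choose $i$ and $j$ independently. For $\Gamma=[k]^2$ this is the product distribution of [12].

Now use the two-stage scheme of [2, Thm. 1.2]. Draw and rescale $O(|\Gamma|\log|\Gamma|+|\Gamma|/\epsilon)$ positions without reading them, and apply Theorem 1 to this smaller problem. With suitable constants, (3) still holds with probability $0.99$, and only $O(|\Gamma|/\epsilon)$ entries are read. The total time is $O((m+n)k^2)+\operatorname{poly}(k/\epsilon)$. This implementation preserves Theorem 3, and it gives Theorem 2 with constant probability up to a constant factor.

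## V. Lower Bounds

We now show that both trade-offs are optimal. An *algorithm with budget $t$* receives a volume-sampled cross $(I,J,C,R)$, reads at most $t$ further entries, and outputs an arbitrary matrix $\hat A$. It may be randomized and adaptive.

Both families of hard matrices are small perturbations of a matrix of some rank $r$. Fix $r$-sets $I_0,J_0\subset[n]$. For an $n\times n$ matrix $A$, let $\operatorname{cr}(A)$ list its entries in rows $I_0$ or columns $J_0$. Let $\Phi(b)$ be the remaining block of the rank-$r$ matrix with $\operatorname{cr}=b$, defined when the intersection is invertible. Let $\operatorname{sc}(A)$ be the remaining block of $A$ minus $\Phi(\operatorname{cr}A)$, that is, the Schur complement. Given $\operatorname{cr}(A)$, reading or estimating the other entries of $A$ is equivalent to reading or estimating $\operatorname{sc}(A)$.

For $B$ of rank $r$ with $B_{I_0}^{J_0}$ invertible, let $L$ and $L'$ be the $(n-r)\times n$ matrices with $LB=0$ and $BL'^T=0$ whose columns outside $I_0$ and $J_0$, respectively, form the identity.

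**Lemma 2.** *Let $B$ and $E$ be random, with $B$ of rank $r$, and suppose $(\operatorname{cr}B,E)$ has a joint density. For $A=B+\eta E$, the pair $(\operatorname{cr}A,\operatorname{sc}(A)/\eta)$ converges in total variation to $(\operatorname{cr}B,LEL'^T)$ as $\eta\to0$.*

*Proof.* Write $b=\operatorname{cr}B$ and $x=\operatorname{cr}E$, and let $y$ be the remaining block of $E$. Then $(\operatorname{cr}A,x,\operatorname{sc}(A)/\eta)$ equals
$$\varphi_\eta(b,x,y)=\Big(b+\eta x,\ x,\ y-\frac{\Phi(b+\eta x)-\Phi(b)}\eta\Big).$$
Differentiating $\Phi$ shows that the limit is $\varphi_0(b,x,y)=(b,x,LEL'^T)$. Each of these maps is a composition of shears and preserves Lebesgue measure. Moreover, $\varphi_\eta^{-1}\to\varphi_0^{-1}$ almost everywhere. For a continuous density $f$, Scheffé's lemma gives $f\circ\varphi_\eta^{-1}\to f\circ\varphi_0^{-1}$ in $L^1$. Approximation in $L^1$ extends this to every density. □

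If $B=XY^T$ and $X,Y\in\mathbb R^{n\times r}$ have a joint density, then $\operatorname{cr}B$ has a density. Indeed, $(X,Y)\mapsto\operatorname{cr}B$ is a submersion wherever $X_{I_0}$ and $Y_{J_0}$ are invertible.

### A. Matrices of Numerical Rank $k$

**Theorem 4.** *There is an absolute constant $c>0$ such that for all $k\ge1$, $t\ge0$, $\xi_0>0$, and every algorithm with budget $t$, some matrix with $\xi\le\xi_0$ and $\tau>0$ satisfies, with probability at least $0.8$,*
$$\|A-\hat A\|_F^2\ge c\Big(k+\frac{k^2\log^2(t+2)}{t+2}\Big)\tau .$$
*If the queries lie in a submatrix with at most $t$ entries, chosen before the first query, the same holds with the bound $c\,(k+k^2/\sqrt{t+1})\,\tau$.*

*Proof.* Let $n\ge4(k+t)$ be large. Take $A=XY^T+\eta E$, where $X,Y\in\mathbb R^{n\times k}$ and $E\in\mathbb R^{n\times n}$ are independent standard Gaussian matrices, and let $\eta\to0$. Then $\xi\to0$ almost surely, and $\tau\le2\eta^2n^2$ with probability at least $0.99$.

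The probability of sampling the sets $I,J$ converges almost surely to
$$\frac{\det(X_I)^2}{\det(X^TX)}\cdot\frac{\det(Y_J)^2}{\det(Y^TY)} .$$
At a cost of $o(1)$ in probability, we sample from this limit. Condition on $(I,J)$. The matrices $X,Y,E$ remain independent. By Lemma 2, it suffices to consider estimating $LEL'^T$ from $t$ of its entries. Given the cross, this matrix is Gaussian with covariance $K\otimes K'$, where $K=LL^T$ and $K'=L'L'^T$.

We first find the spectrum of $K$. We have $K=\mathrm{Id}+\alpha_o\alpha_o^T$ with $\alpha_o=X_{[n]\setminus I}X_I^{-1}$. Let $G$ be an $(n-k)\times k$ standard Gaussian matrix, and let $\Psi$ be an independent $k\times k$ Wishart matrix with $d$ degrees of freedom. Integrating out $\Psi$ shows that $G\Psi^{-1/2}$ has density proportional to $\det(\mathrm{Id}+x^Tx)^{-(d+n-k)/2}$. Before conditioning, $\alpha_o$ has this law with $d=k$. Conditioning multiplies its density by a constant times
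$$\det(X_I)^2/\det(X^TX)=\det(\mathrm{Id}+\alpha_o^T\alpha_o)^{-1},$$
so afterwards it has this law with $d=k+2$.

By [16, Thm. 1.6], for $u>1$ the $l$-th smallest singular value of an $N\times N$ standard Gaussian matrix is at most $C_1ul/\sqrt N$ with probability at least $1-e^{-C_2ul}$, for absolute constants $C_1,C_2>0$. Use this with $N=k+2$, Cauchy interlacing, and a union bound. With probability $0.995$, the $i$-th smallest eigenvalue of $\Psi$ is $O(i^2/k)$ for all $i$. For large $n$, we also have $\sigma_{\min}(G)\ge\sqrt n/2$ with probability $0.995$. So with probability at least $0.98$, the decreasingly ordered eigenvalues of $K$ and $K'$ satisfy
$$\kappa_i,\ \kappa_i'\gtrsim nk/i^2\quad(i\le k),\qquad\kappa_i,\ \kappa'_i\ge1\quad(i\le n-k).\tag{16}$$

After $t$ adaptive queries, the posterior is Gaussian, and its covariance differs from $K\otimes K'$ by a matrix of rank at most $t$. Its trace $v$ is therefore at least the sum of the products $\kappa_i\kappa'_j$ with the $t$ largest removed. The products $\kappa_1\kappa_j'$ give
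$$v\gtrsim(n-k-t)\,nk\gtrsim n^2k .$$

Let $s=C_3(t+2)/\log(t+2)$ for a large constant $C_3$, so that $s\ge\sqrt{t+2}$. If $s\le k^{3/2}$, then
$$|\Gamma_s|\ge\sum_{s^{1/3}\le i\le s^{2/3}}\lfloor s/i\rfloor\gtrsim s\log s .$$
Hence $|\Gamma_s|\ge2t+2$ for large $C_3$. At least $t+2$ products of size $\gtrsim n^2k^2/s^2$ then survive the removal, and
$$v\gtrsim n^2k^2\log^2(t+2)/(t+2).$$
If $s>k^{3/2}$, the right side is $O(n^2k^2\log s/s)=O(n^2k)$, so the same bound holds.

A Gaussian vector $g$ with any mean and covariance trace $v$ satisfies $\mathbb Ee^{-\lambda\|g\|^2}\le(1+2\lambda v)^{-1/2}$. Taking $\lambda=1/(2\delta v)$ gives $\Pr(\|g\|^2\le\delta v)\le\sqrt{e\delta}$. Thus $\|A-\hat A\|_F^2\gtrsim\eta^2v$, except with probability $0.01+o(1)$. Comparing with $\tau\le2\eta^2n^2$ and averaging over $A$ proves the first claim.

For the second claim, the submatrix has $p\le\sqrt t$ rows, after transposing if necessary. Reveal these rows completely. The posterior covariance is $K_1\otimes K'$, where $K-K_1$ has rank at most $p$. If $p\le k/2$, then (16) gives
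$$v\ge\kappa_1'\sum_{i>p}\kappa_i\gtrsim n^2k^2/(p+1).$$
If $p>k/2$, the bound $v\gtrsim n^2k$ already suffices. □

### B. General Matrices

**Theorem 5.** *There is an absolute constant $c>0$ such that for $t+1\le ck^2$ and every algorithm with budget $t$, some matrix with $\xi\le10$ and $\tau>0$ satisfies, with probability at least $0.8$,*
$$\|A-\hat A\|_F^2\ge c\,\frac{k^2}{\sqrt{t+1}}\,\tau .$$

*Proof.* **Construction.** Let $p=\lceil10\sqrt{t+1}\rceil$, which is at most $k/3$ for small $c$. Put
$$a=\Big\lfloor\frac{k+p}{2p}\Big\rfloor\ge\frac k{4p},\qquad n=k+p+1,\qquad r=k-p .$$
Choose $2p$ disjoint groups of $a$ indices in $[n]$, and one further index $*$. Let $u_g$ be the normalized indicator vector of group $g$, and let $u_*$ be the coordinate vector of $*$. Let $\theta$ be a uniformly random matching of $p$ row groups to $p$ column groups. Define
$$B_0=\mathrm{Id}-\sum_gu_gu_g^T-u_*u_*^T,\qquad E_\theta=\sum_{(g,g')\in\theta}u_gu_{g'}^T+\frac3{\sqrt p}\,u_*u_*^T .$$
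The nonzero singular values of $B_0+\eta E_\theta$ are $1$ ($r$ times), $\eta$ ($p$ times), and $3\eta/\sqrt p$ (once).

Write $B_0=X_0X_0^T$ with $X_0\in\mathbb R^{n\times r}$. With independent standard Gaussian matrices $X_1,Y_1,E_1$, set
$$B=(X_0+\delta X_1)(X_0+\delta Y_1)^T,\qquad E=E_\theta+\gamma E_1,\qquad A=B+\eta E .$$
We let $\eta\to0$, then $\delta\to0$, and then $\gamma\to0$. In the first limit, the numbers $\sigma_{r+i}(A)/\eta$ tend to the singular values of $E$ compressed to the left and right null spaces of $B$. Hence $\tau/\eta^2\to9/p$ and $\xi\to9$ in probability.

**The sampled cross.** As $\eta\to0$, the quantity $\eta^{-p}\det A_I^J$ tends to a polynomial in $(B,E)$. We evaluate this polynomial at $(B_0,E_\theta)$ by applying Cauchy–Binet to the SVD above. There is one term for each way to omit one of the $p+1$ small singular values.

Suppose the pair $(g,g')\in\theta$ is omitted. The remaining left singular vectors span the orthogonal complement of $u_g$ and the $p$ vectors of the unmatched row groups. Their minor on $I$ is nonzero exactly when $I$ misses one index from each of these $p+1$ groups, and all nonzero minors have the same magnitude. The same holds for $J$. If instead the last singular value is omitted, a nonzero minor requires $*\notin I$.

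The terms thus have disjoint supports. Their squared norms are $9/p$ for each pair and $1$ for the last singular value. At a cost of $o(1)$ in probability, we sample $(I,J)$ from the resulting distribution, which depends only on $\theta$.

With probability $0.9$, a pair is omitted; call it the *hidden pair*. Condition on such an $(I,J)$. There are $p+1$ incomplete row groups and $p+1$ incomplete column groups. The matching $\theta$ consists of a perfect matching of the complete groups and the hidden pair. All such $\theta$ have the same likelihood. So the hidden pair is uniform among $(p+1)^2$ candidates and independent of the rest of $\theta$.

**Finding the hidden pair.** Obtain $I_0\subset I$ and $J_0\subset J$ by deleting $*$ and the first index of each complete group. These sets have size $r$, and their complements consist of $*$ and one index from each group. In particular, $(B_0)_{I_0}^{J_0}$ is invertible.

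Apply Lemma 2 conditionally on $\theta$. As $\delta\to0$, the matrices $L$ and $L'$, with rows indexed by the groups and $*$, tend to the matrix $L_0$ with rows $\sqrt a\,u_g^T$ and $u_*^T$. Given $B$ and $\theta$, the matrix $LEL'^T$ is a nondegenerate Gaussian whose mean and covariance converge. At a further cost of $o(1)$ in total variation, we may therefore replace $(\operatorname{cr}A,\operatorname{sc}(A)/\eta)$ by $(\operatorname{cr}B,T)$, where
$$T=L_0E_\theta L_0^T+\gamma L_0E_1L_0^T .$$
The only effect of the hidden pair on these data is to add $a$ to one entry of $T$. That entry lies outside the rows $I$ and the columns $J$.

Condition on all other randomness, including that of the algorithm, and run the algorithm with this addition left out. It reads at most $t$ candidate positions and produces an estimate $\hat T$. Unless the hidden pair is at one of these positions, the true run produces the same $\hat T$.

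The possible matrices $T$ are at mutual distance $a\sqrt2$, so at most one is closer than $a/\sqrt2$ to $\hat T$. Thus $\|T-\hat T\|_F^2\ge a^2/2$ with conditional probability at least $1-(t+1)/(p+1)^2\ge0.99$.

Altogether, with probability at least $0.89-o(1)$, we have $\xi\le10$ and
$$\|A-\hat A\|_F^2\ge\frac{\eta^2a^2}2\ge\frac{a^2p}{20}\,\tau\ge\frac{k^2}{320\,p}\,\tau .$$
Averaging over $A$ completes the proof. □

For $t+1>ck^2$, Theorem 4 supplies the matching bound $\Omega(k)$. By (2), Theorem 5 also shows that the ratio $O(1+k/\sqrt{t+1})$ to $\mathbb E\,\mathrm{OPT}$ in Theorem 2 is optimal up to a constant.

## VI. Conclusion

We determined, up to constant factors, how the worst-case error of a CUR approximation on a volume-sampled cross falls with the number of additional entries. For matrices of numerical rank $k$, correcting $O(k\log^2k)$ entries of the intersection, from a comparable number of scattered samples, removes the extra factor $k$ of cross approximation, and no smaller order of samples does. For general matrices, or with a sampled submatrix, order $k^2$ entries are needed.

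The results are theoretical, and we have not tested the algorithm numerically. It remains open whether the factor $\log^4(2k)$ in the assumption of Theorem 3 can be removed.
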